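\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1 \,\|\, #2)}
\newcommand{\lcb}{\bm{L}}
\newcommand{\ucb}{\bm{U}}
\newcommand{\batchrank}{\texttt{BatchRank}}
\newcommand{\toprank}{\texttt{TopRank}}
\newcommand{\recurrank}{\texttt{RecurRank}}

\title{A Short Proof of the BatchRank Regret Bound\\ in Stochastic Click Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking items from clicks is hard because the learner does not see which positions the user looked at. \citet{zoghi17} showed that one algorithm, \batchrank, solves this problem with logarithmic regret in a large family of click models. Their analysis follows each item separately and relies on a scaling property of the KL divergence. We give a much shorter proof, which follows a single quantity, the range of the attraction probabilities in a batch. The only result that we import is the Chernoff bound. The proof recovers the original theorem, including its constants. It also removes a factor of $K$, the length of the list, and the singularity that occurs when the largest attraction probability tends to one.
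\end{abstract}

\section{Introduction}

In online learning to rank, an agent repeatedly shows $K$ out of $L$ items to a user and tries to collect as many clicks as possible. An item may go unclicked because it is unattractive or because it was never examined. A \emph{click model} \citep{chuklin15} specifies how these two effects combine, and early algorithms had to know this model in advance.

\citet{zoghi17} removed this requirement. They proved that, in any click model that meets a few monotonicity conditions, the $T$-step regret of their algorithm \batchrank{} satisfies
\begin{align}
  R(T) \leq \frac{192 K^3 L}{(1 - \alpha_{\max}) \Delta_{\min}} \log T + 4 K L (3 e + K)\,.
  \label{eq:original}
\end{align}
Here $\alpha_{\max}$ is the largest attraction probability and $\Delta_{\min}$ is the smallest gap among the best $K + 1$ items. Their proof takes eight lemmas. Cleaner analyses came later \citep{lattimore18,li19}, but they concern new algorithms and do not imply \eqref{eq:original}.

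This paper returns to \batchrank{} itself. Our contributions are these:
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:original}. A batch survives a stage only if its items are nearly equally attractive, so the bound on its per-step regret halves from stage to stage. The total regret is then a geometric sum.
\item The same proof gives an $O(\alpha_{\max} K^2 L \Delta_{\min}^{-1} \log T)$ bound. This confirms the suspicion of \citet{zoghi17} that one factor of $K$ in \eqref{eq:original} is unnecessary.
\end{itemize}

We write $[n] = \{1, \dots, n\}$, and $\kl{p}{q}$ for the Kullback-Leibler (KL) divergence between Bernoulli distributions with means $p$ and $q$. Logarithms are natural.

\section{Background}

The \emph{items} are $1, \dots, L$, where $L \geq \max\{K, 2\}$. A \emph{list} $\cR = (d_1, \dots, d_K)$ consists of $K$ distinct items, with position $1$ at the top. Item $d$ has an \emph{attraction probability} $\alpha(d)$, position $k$ of list $\cR$ has an \emph{examination probability} $\chi(\cR, k)$, and a click occurs when an attractive item is examined.

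There are two standard examples. In the \emph{position-based model} \citep{richardson07}, $\chi(\cR, k)$ is a non-increasing function of $k$ alone. In the \emph{cascade model} \citep{craswell08}, the user stops at the first attractive item, and so $\chi(\cR, k) = \prod_{i < k} (1 - \alpha(d_i))$.

\section{Online Learning to Rank in Click Models}

We recall the setting of \citet{zoghi17}, which covers both examples, and keep their numbering of the assumptions.

\subsection{Stochastic Click Bandit}

Let $(\bm{A}_t, \bm{X}_t)_{t = 1}^T$ be i.i.d. pairs of binary arrays with $\mathbb{E}[\bm{A}_t(d)] = \alpha(d)$ and $\mathbb{E}[\bm{X}_t(\cR, k)] = \chi(\cR, k)$. At time $t$, the agent picks a list $\bm{\cR}_t = (\bm{d}^t_1, \dots, \bm{d}^t_K)$ using past clicks and its own randomness. It then sees the \emph{click} $\bm{X}_t(\bm{\cR}_t, k) \bm{A}_t(\bm{d}^t_k)$ at each position $k$.

\begin{assumption}
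\label{ass:independent} The entries of $\bm{A}_t$ are independent.
\end{assumption}

\begin{assumption}
\label{ass:product} $\mathbb{E}[\bm{X}_t(\cR, k) \bm{A}_t(d_k)] = \chi(\cR, k) \alpha(d_k)$ for all $\cR$ and $k$.
\end{assumption}

The expected number of clicks on $\cR$ is thus $r(\cR) = \sum_k \chi(\cR, k) \alpha(d_k)$. Let $\cR^\ast$ maximize $r$ and put $\chi^\ast(k) = \chi(\cR^\ast, k)$. Because $\bm{\cR}_t$ is independent of $(\bm{A}_t, \bm{X}_t)$, the \emph{regret}, the expected number of clicks lost relative to $\cR^\ast$, equals
\begin{align*}
  R(T) = \mathbb{E}\bigg[\sum_{t = 1}^T \big(r(\cR^\ast) - r(\bm{\cR}_t)\big)\bigg]\,.
\end{align*}

\subsection{Additional Assumptions}

The following conditions hold for every list $\cR$ and position $k$.

\begin{assumption}[Order-independent examination]
\label{ass:set} $\bm{X}_t(\cR, k)$ depends on $\cR$ only through the set $\{d_1, \dots, d_{k - 1}\}$.
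\end{assumption}

\begin{assumption}[Decreasing examination]
\label{ass:decreasing} $\chi(\cR, 1) \geq \dots \geq \chi(\cR, K)$.
\end{assumption}

\begin{assumption}[Correct examination scaling]
\label{ass:swap} If $k' < k$ and $\alpha(d_{k'}) \leq \alpha(d_k)$, then exchanging $d_{k'}$ and $d_k$ does not increase the examination probability of position $k$.
\end{assumption}

\begin{assumption}[Optimal examination]
\label{ass:optimal} $\chi(\cR, k) \geq \chi^\ast(k)$.
\end{assumption}

Assumption~\ref{ass:set} is stated as \citet{zoghi17} explain and use it; see Appendix~\ref{sec:reading}.

\section{Algorithm \batchrank}
\label{sec:algorithm}

\batchrank{} partitions the positions among \emph{batches}, which run in parallel. A batch has a fixed interval $I \subseteq [K]$ of $m$ positions, a current set of items $B$, and a current \emph{stage} $\ell$, which starts at $0$. The first batch has $I = [K]$ and $B = [L]$.

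Stage $\ell$ consists of $n_\ell = \lceil 16 \cdot 4^\ell \log T \rceil$ \emph{sweeps}. In each step of a sweep, the batch draws $m$ items uniformly at random from those not yet recorded in this sweep. If fewer remain, it takes them all and completes the draw with uniformly random other items of $B$. It shows the drawn items on $I$ in a uniformly random order, and records the click indicators of those not recorded before. A sweep therefore lasts $\lceil |B| / m \rceil$ steps and records each item once.

When the stage ends, let $\hat{c}(d)$ be the average of the $n_\ell$ records of item $d$. Its confidence interval is
\begin{align*}
  [\lcb(d), \ucb(d)] = \{q \in [0, 1]: n_\ell \, \kl{\hat{c}(d)}{q} \leq \delta_T\}\,, \qquad
  \delta_T = \log T + 3 \log \log T\,.
\end{align*}
We say that $i$ \emph{beats} $j$ if $\lcb(i) > \ucb(j)$. The batch is updated in one of two ways.
\begin{itemize}
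\item \emph{Split.} Suppose that, for some $1 \leq s < m$, there are $s$ items that each beat all of the remaining $|B| - s$ items. Take the largest such $s$. The batch is replaced by two new ones: these $s$ items on the top $s$ positions of $I$, and the remaining items on the remaining positions.
\item \emph{Eliminate.} Otherwise, every item that is beaten by at least $m$ items is removed from $B$, and stage $\ell + 1$ begins.
\end{itemize}
These are the tests of \citet{zoghi17} in different words. A set that beats its complement consists of the items with the highest lower bounds, and an item is beaten by at least $m$ items exactly when its upper bound is below the $m$-th highest lower bound. Appendix~\ref{sec:reading} discusses a stage increment that is missing from their pseudocode.

The $m$ items with the highest lower bounds are never removed. Hence $|B| \geq m$, with equality whenever $K \notin I$. In particular, the set of items shown above a batch stays the same throughout the life of that batch.

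\section{Analysis}

As in \citet{zoghi17}, we assume that $\alpha(1) > \dots > \alpha(L) > 0$. We first establish that the estimates $\hat{c}(d)$ concentrate and that their means are correctly ordered. Then we prove the regret bound and compare the proof with earlier ones.

\subsection{Confidence Intervals}
\label{sec:confidence}

Condition on the history at the start of a stage that ends by time $T$. This is legitimate because the length of a stage is known when it starts. The set of items above the batch is fixed. So, by Assumption~\ref{ass:set}, the clicks on $I$ at time $t$ depend only on $(\bm{A}_t, \bm{X}_t)$ and on what the batch itself shows. The sweeps are therefore i.i.d., and the records of item $d$ are i.i.d. Bernoulli variables. Call their mean $\bar{c}(d)$.

The Chernoff bound \citep[Theorem 1]{hoeffding63} states that $P(\hat{c}(d) \geq x) \leq \exp[- n_\ell \kl{x}{\bar{c}(d)}]$ for $x \in [\bar{c}(d), 1]$, and that the same bound holds for $P(\hat{c}(d) \leq x)$ when $x \in [0, \bar{c}(d)]$. On each side of $\bar{c}(d)$, apply it at the nearest possible value $x$ of $\hat{c}(d)$ with $n_\ell \kl{x}{\bar{c}(d)} > \delta_T$, if there is one. This shows that the interval of $d$ misses $\bar{c}(d)$ with probability at most $2 e^{- \delta_T} = 2 / (T \log^3 T)$.

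Let $\cE$ be the event that no interval computed by the algorithm misses its mean. There are fewer than $K$ splits, and so fewer than $2 K$ batches. Each batch completes at most $\log T$ stages, because completing stage $\ell$ requires $4^{\ell + 1} \leq n_\ell \leq T$. For $T \geq 5$, the union bound gives
\begin{align}
  P(\overline{\cE}) \leq 2 K \cdot \log T \cdot L \cdot \frac{2}{T \log^3 T} \leq \frac{4 K L}{T}\,.
  \label{eq:bad}
\end{align}

\subsection{Average Examination}
\label{sec:examination}

Keep the same conditioning. By Assumption~\ref{ass:product}, $\bar{c}(d) = \bar{\chi}(d) \alpha(d)$, where $\bar{\chi}(d)$ is the mean of $\chi(\cR, k)$ over the random list $\cR$ and position $k$ at which a sweep records $d$. Define the \emph{weight} of the batch as $w = \frac{1}{m} \sum_{k \in I} \chi^\ast(k)$. We claim that
\begin{align}
  \bar{\chi}(i) \geq \bar{\chi}(j) \geq w \qquad \text{for all items $i < j$ in $B$.}
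  \label{eq:examination}
\end{align}
The second inequality follows from Assumption~\ref{ass:optimal}, since the recorded position is uniform on $I$.

The first is the exchange argument of \citet{zoghi17}. Exchanging $i$ and $j$ throughout a sweep preserves the distribution of its displays. If $j$ was recorded at position $k$ of $\cR$, then $i$ is now recorded at position $k$ of the exchanged list $\cR'$. If $i$ is above $j$ in $\cR$, then $\chi(\cR', k) \geq \chi(\cR, k)$ by Assumption~\ref{ass:swap} applied to $\cR'$. If not, the two are equal by Assumption~\ref{ass:set}. Taking expectations proves \eqref{eq:examination}.

\subsection{Regret Bound}

Let $\alpha_{\max} = \alpha(1)$ and $\Delta_{\min} = \min \{\alpha(k) - \alpha(k + 1): k \in [K], \ k < L\}$.

\begin{theorem}
\label{thm:main} Under Assumptions~\ref{ass:independent} to \ref{ass:optimal}, and for any $T \geq 5$, the regret of \batchrank{} satisfies
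\begin{align*}
  R(T) \leq \frac{680 \, \alpha_{\max} K^2 (K + L - 1)}{\Delta_{\min}} \log T + 4 K^2 L\,.
\end{align*}
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Since $\chi^\ast$ is non-increasing (Assumption~\ref{ass:decreasing}), $r(\cR^\ast) \leq \sum_k \chi^\ast(k) \alpha(k)$. With Assumption~\ref{ass:optimal}, this gives
\begin{align*}
  r(\cR^\ast) - r(\bm{\cR}_t) \leq \sum_{k = 1}^K \chi^\ast(k) \big(\alpha(k) - \alpha(\bm{d}^t_k)\big)\,.
\end{align*}
We charge the $k$-th term to the batch that holds position $k$. Define the \emph{resolution} of a batch in stage $\ell$ as
\begin{align}
  \eps_\ell = 2^{- \ell} \sqrt{20 \, \alpha_{\max} / w}\,,
  \label{eq:resolution}
\end{align}
with $\eps_\ell = \infty$ if $w = 0$. Lemma~\ref{lem:range} in Appendix~\ref{sec:batches} shows three facts on event $\cE$: item $k$ is in $B$ for every position $k \in I$; the attraction probabilities in $B$ differ by at most $m \eps_\ell$; and $\eps_\ell \geq \Delta_{\min}$ unless $|B| = 1$.

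Suppose that $\cE$ occurs. A stage with $w = 0$ or $|B| = 1$ is charged nothing. Any other stage is charged at most $m w \cdot m \eps_\ell$ per step, for at most $n_\ell \lceil |B| / m \rceil \leq n_\ell (K + L - 1) / m$ steps. As $n_\ell \leq 17 \cdot 4^\ell \log T$ and $4^\ell w = 20 \, \alpha_{\max} / \eps_\ell^2$, its charge is at most
\begin{align*}
  m (K + L - 1) \, w \eps_\ell n_\ell \leq \frac{340 \, \alpha_{\max} \, m (K + L - 1)}{\eps_\ell} \log T\,.
\end{align*}
Over these stages of one batch, $1 / \eps_\ell$ doubles and never exceeds $1 / \Delta_{\min}$, so it sums to at most $2 / \Delta_{\min}$. The lengths $m$ of all batches sum to at most $K^2$, because each position belongs to at most $K$ batches during the run. This gives the first term of the bound. The regret in a step is at most $K$, so event $\overline{\cE}$ adds at most $K T P(\overline{\cE}) \leq 4 K^2 L$ by \eqref{eq:bad}.

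Finally, $\alpha_{\max} (1 - \alpha_{\max}) \leq 1 / 4$ and $K + L - 1 \leq K L$. Hence \eqref{eq:original} follows, with $170$ in place of $192$.
\end{proof}

\subsection{Discussion}

The proof consists of \eqref{eq:bad}, \eqref{eq:examination}, the two short lemmas of Appendix~\ref{sec:batches}, and the above sum. It does without three parts of the original argument.

First, the good event of \citet{zoghi17} has three parts. One says that the intervals are valid, and is handled by a deviation inequality of \citet{garivier11}. The other two control the estimates at the scale of each pairwise gap. We need only the first part, and only for a fixed sample size: two valid intervals that overlap must cover the segment between their means, which already bounds the gap.

Second, they convert KL divergences between click probabilities into KL divergences between attraction probabilities. This requires their scaling lemma and costs the factor $1 / (1 - \alpha_{\max})$. We stay with click probabilities and estimate one integral.

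Third, they bound the regret of each item. To do so, they bound the time of its elimination and the time of the split, and choose between the two by comparing the gap of the item with the largest gap in the batch. We bound neither time. The range of the batch controls all of its items at once.

The factor of $K$ is saved because the same weight $w$ governs both how fast a batch learns and how much its mistakes cost, and so it cancels exactly. Assumption~\ref{ass:independent} is never used.

\section{Related Work}

The setting, the algorithm, the bound \eqref{eq:original}, and the exchange argument in Section~\ref{sec:examination} are due to \citet{zoghi17}. So is the observation that a batch is unaffected by the order of the items above it. We know of no other proof of \eqref{eq:original}. The KL scaling lemma that we avoid also appears in \citet{katariya17}.

\citet{lattimore18} proposed \toprank, whose regret is $O(K L \Delta_{\min}^{-1} \log T)$ under weaker assumptions. This is a better rate than ours, for a different algorithm. Their proof has six lemmas and tracks a martingale for each pair of items, using a self-normalized inequality that holds uniformly in time. We need only binomial tails. The idea of averaging over the positions of a block, which underlies our weight $w$, appears in their proof. \citet{gauthier22} obtained an $O(L \Delta^{-1} \log T)$ bound, for a related gap $\Delta$, with yet another algorithm.

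The closest argument to ours is the analysis of \recurrank{} by \citet{li19}. Their Lemmas 2 to 4 bound the adjacent gaps in an unsplit block and add them up, and they also charge regret to positions. Our Lemma~\ref{lem:range} follows this pattern. Their algorithm learns only from the top position of a block, with intervals of a fixed width, and their bound is of order $\sqrt{T}$. We show that the pattern applies to \batchrank{} and that, with KL intervals, it yields a gap-dependent bound that is free of examination probabilities.

The integral estimate in Lemma~\ref{lem:comparison} is a form of the known local refinement of Pinsker's inequality, $\kl{p}{q} \geq (p - q)^2 / (2 \max\{p, q\})$; see, for instance, \citet{garivier19}.

\section{Conclusions}

We prove the regret bound of \batchrank{} from one good event and one invariant, which says that the items in a surviving batch are close in attraction. The resulting bound is stronger than the original in both $K$ and $\alpha_{\max}$. We prove no matching lower bound, and do not settle whether the remaining factor of $K$ between \batchrank{} and \toprank{} is inherent in the algorithm.

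\appendix

\section{Range of Attraction in Individual Batches}
\label{sec:batches}

\begin{lemma}
\label{lem:comparison} On event $\cE$, the following hold for all $i, j \in B$ at the end of stage $\ell$ of any batch.
\begin{itemize}
\item[(a)] If $i$ beats $j$, then $i < j$.
\item[(b)] If $\alpha(i) - \alpha(j) > \eps_{\ell + 1}$, then $i$ beats $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $i$ beats $j$, then $\bar{c}(i) > \bar{c}(j)$. By \eqref{eq:examination}, $\bar{c} = \bar{\chi} \alpha$ is non-increasing on $B$, and so $i < j$.

(b) We may assume that $w > 0$ and $i < j$. Suppose that $i$ does not beat $j$, that is, $\lcb(i) \leq \ucb(j)$. Then the intervals of $i$ and $j$ together cover $[\bar{c}(j), \bar{c}(i)]$. So the interval of some $d \in \{i, j\}$ contains a segment $J \subseteq [0, \bar{c}(i)]$ of length
\begin{align*}
  h = \frac{\bar{c}(i) - \bar{c}(j)}{2} \geq \frac{\bar{\chi}(i) (\alpha(i) - \alpha(j))}{2}\,,
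\end{align*}
where the inequality is from \eqref{eq:examination}. Differentiation in $q$ shows that $\kl{p}{q} = \int_p^q \frac{x - p}{x (1 - x)} \, dx$. Take $p = \hat{c}(d)$, and add this identity for $q = \lcb(d)$ and $q = \ucb(d)$. Then
\begin{align*}
  \frac{2 \delta_T}{n_\ell}
  \geq \int_{\lcb(d)}^{\ucb(d)} \frac{|x - p|}{x (1 - x)} \, dx
  \geq \int_J \frac{|x - p|}{\bar{c}(i)} \, dx
  \geq \frac{h^2}{4 \bar{c}(i)}
  \geq \frac{w (\alpha(i) - \alpha(j))^2}{16 \, \alpha_{\max}}\,.
\end{align*}
The third inequality holds because the integral is smallest when $p$ is the midpoint of $J$. The fourth uses $\bar{c}(i) \leq \bar{\chi}(i) \alpha_{\max}$ and $\bar{\chi}(i) \geq w$. Since $\log x \leq x / 2$, we have $2 \delta_T \leq 5 \log T$, and the left-hand side is at most $5 \cdot 4^{- \ell} / 16$. Therefore $(\alpha(i) - \alpha(j))^2 \leq 5 \cdot 4^{- \ell} \alpha_{\max} / w = \eps_{\ell + 1}^2$ by \eqref{eq:resolution}.
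\end{proof}

\begin{lemma}
\label{lem:range} On event $\cE$, the following hold in every stage $\ell$ of every batch.
\begin{itemize}
\item[(a)] The set of the $m$ most attractive items in $B$ is $I$.
\item[(b)] $\alpha(i) - \alpha(j) \leq m \eps_\ell$ for all $i, j \in B$. If $|B| > 1$, then also $\eps_\ell \geq \Delta_{\min}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is true at the start. By Lemma~\ref{lem:comparison}(a), a split assigns the $s$ most attractive items to the top $s$ positions, and an item is removed only if $B$ contains $m$ more attractive ones. Both updates preserve the claim.

(b) By (a), the set $I \cup \{\max B\}$ contains the best and the worst item of $B$, and it has at most $m + 1$ elements. Let $k < j$ be two consecutive elements of this set. Then $k \in I$, and so $\alpha(k) - \alpha(j) \geq \Delta_{\min}$. Both claims follow once we show that $\alpha(k) - \alpha(j) \leq \eps_\ell$.

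This is clear for $\ell = 0$, as $\eps_0 \geq \alpha_{\max}$. Suppose that it fails for some $\ell \geq 1$. By Lemma~\ref{lem:comparison}(b), at the end of stage $\ell - 1$ every item $d \leq k$ of the batch beat every item $d' \geq j$ of the batch. If $j \in I$, then $j = k + 1$ and fewer than $m$ items of the batch satisfy $d \leq k$, so the batch would have been split. If $j \notin I$, then all $m$ items of $I$ beat $j$, so $j$ would have been removed. Either outcome contradicts $j \in B$ in stage $\ell$.
\end{proof}

\section{Two Points in the Original Statement}
\label{sec:reading}

In two places, a displayed definition in \citet{zoghi17} differs from their accompanying text and proof. We follow the text and proof, because \eqref{eq:original} is false under either literal reading. The examples below show this and play no role in our proof. Both use the law of large numbers: for fixed $\ell$ and $T \to \infty$, the interval of item $d$ in stage $\ell$ converges in probability to $\{q: \kl{\bar{c}(d)}{q} \leq 4^{- \ell} / 16\}$. Let $\eta > 0$ be small and fixed.

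\paragraph{Stage increment.} Their pseudocode does not advance the stage when there is no split and $|B| = m$, although their Lemma 6 needs it to. Such a batch would never be tested again. Take the position-based model with $K = 2$, $\chi = (1, 1 / 2)$, and $\alpha = (1 / 2, 1 / 2 - \eta, \eta)$. With probability tending to one, stage $0$ removes item $3$ and stage $1$ ends without a split. Items $1$ and $2$ would then be shuffled forever, and the regret would be linear in $T$.

\paragraph{Order-independent examination.} Their displayed Assumption 3 compares only lists with the same item at position $k$. The sentence after it, and their Section 5.2, drop this restriction, as does the corresponding assumption of \citet{li19}. With the restriction, the assumptions would allow $K = 1$, $\alpha = (1 / 2, 1 / 4)$, $\chi((1), 1) = 1 / 2$, and $\chi((2), 1) = 1 - 4 \eta$. The click probabilities are then $1 / 4$ and $1 / 4 - \eta$, and the limiting intervals overlap until $4^\ell = \Omega(\eta^{-2})$. Hence $\liminf_{T \to \infty} R(T) / \log T = \Omega(1 / \eta)$, whereas \eqref{eq:original} does not depend on $\eta$.

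\end{document}
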